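# PAC-Bayesian Certificates for Linear Probes from Unlabelled Triplets

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for contrastive unsupervised representation learning (CURL) come in two steps: the training loss controls a population contrastive loss, which controls a downstream loss. Nozawa et al. (2020) obtained non-vacuous PAC-Bayes bounds on the zero-one contrastive risk, but could not carry them over to downstream accuracy. We prove a PAC-Bayes bound that goes directly from the empirical zero-one contrastive risk to the top-1 error of the best linear probe. It uses no labels and involves no norm, margin or dimension. For $m$ triplets and tasks with $N$ classes, its complexity term is of order $\mathrm{KL}\cdot(1/m+N/m^2)$, so $m$ triplets can certify tasks with nearly $m^2$ classes. This term is unavoidable, even with labels. It is also out of reach of the two-step argument, for which we prove a lower bound of order $\mathrm{KL}\cdot N/m$.

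## 1 INTRODUCTION

CURL trains a feature map to score similar inputs above random ones. The result is usually judged by the top-1 accuracy of a linear classifier, or *probe*, fitted on the frozen features. One would like to certify this accuracy from the unlabelled training data alone.

Arora et al. (2019) bounded a convex downstream loss by the population contrastive loss, and the latter by its empirical value. Nozawa et al. (2020) gave a PAC-Bayes version of this argument, together with non-vacuous certificates for the zero-one contrastive risk. They pointed out two gaps. The zero-one loss is not convex, so their certificates do not transfer to supervised tasks. Moreover, their theory does not cover the top-1 and top-5 accuracies they report.

Both steps have since been refined. Ash et al. (2022), Nozawa and Sato (2021) and Bao et al. (2022) prove multi-class transfer inequalities for convex losses. Lei et al. (2023), Hieu and Ledent (2026) and Li et al. (2026) improve the generalisation step, including when samples are reused across tuples. The closest work is that of van Elst and Ghoshdastidar (2024), who certify the SimCLR loss and the zero-one contrastive risk, and transfer the former to the downstream cross-entropy. To our knowledge, all these routes pass through a population contrastive quantity.

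For the zero-one risk this is expensive. Merging $N$ classes in pairs halves top-1 accuracy but raises the contrastive risk by only $1/(2N)$. Certifying the risk to that precision takes of order $N\cdot\mathrm{KL}$ triplets.

**Contributions.** We first show that the zero-one contrastive risk controls the top-1 error of the best linear probe, with a sharp constant (Lemma 3). Our main result, Theorem 6, then bypasses the population risk. For $m$ triplets, its simplest form states that with probability at least $1-\delta$, for every posterior $\mathcal Q$,
$$
\text{top-1 error}(\mathcal Q)\le\sqrt e\left[N\widehat R_{\rm un}(\mathcal Q)+\Big(\frac2m+\frac N{m^2}\Big)\Big(\mathrm{KL}(\mathcal Q\|\mathcal P)+\ln\frac1\delta\Big)\right].
$$
The bound can be small when almost none of the classes occurs in the sample. We derive algorithms for the representation and for the probe, and close with lower bounds. When one of $M$ candidate feature maps separates the classes, $\Theta(\ln M+\sqrt{N\ln M})$ triplets are necessary and sufficient for a small constant top-1 error, with or without labels.

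## 2 CONTRASTIVE RISK AND DOWNSTREAM ERROR

### 2.1 LEARNING FRAMEWORK

**Latent classes and unlabelled data.** We use the model of Arora et al. (2019). Let $\rho$ be a distribution on a finite or countable set $\mathcal C$ of classes. Each class $c$ has a distribution $\mathcal D_c$ on the input space $X$, and these may overlap. Write $\tau=\sum_c\rho(c)^2$ and $\rho_{\max}=\max_c\rho(c)$.

A *similar pair* is $u=(c^+,x,x^+)$, with $c^+\sim\rho$ and $(x,x^+)\sim\mathcal D_{c^+}^2$. A *negative* is $v=(c^-,x^-)$, with $c^-\sim\rho$ and $x^-\sim\mathcal D_{c^-}$. The sample consists of independent pairs $u_1,\dots,u_m$ and negatives $v_1,\dots,v_n$, whose classes are hidden. A sample of $m$ triplets is the case $n=m$.

**Contrastive risk.** Let $\mathcal F$ be a class of maps $f:X\to\mathbb R^d$. Let $r_f(u,v)$ equal $1$, $\frac12$ or $0$ according to whether $f(x)\cdot[f(x^+)-f(x^-)]$ is negative, zero or positive. Ties must carry a cost, since otherwise a constant map would have zero risk. Put $a_f=r_f\,\mathbf 1[c^+\ne c^-]$. When $c^+=c^-$, the inputs $x^+$ and $x^-$ are exchangeable given $x$. Hence the contrastive risk satisfies
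$$
R_{\rm un}(f):=\mathbb E\,r_f=\frac\tau2+\mathbb E\,a_f. \tag{1}
$$
The empirical risk compares every pair with every negative. We allow a cap $b\in(0,\infty]$ on the contribution of each pair:
$$
\widehat R^{\,b}_{\rm un}(f):=\frac1m\sum_{i=1}^m\min\Big\{b,\ \frac1n\sum_{j=1}^n r_f(u_i,v_j)\Big\}.
$$
We omit the superscript when $b=\infty$.

**Downstream tasks.** A task is a distribution on $\mathcal C$ with finite support $\mathcal T$. Its examples are obtained by drawing a class $c$ from it, and then $x\sim\mathcal D_c$.

**Definition 1.** A random task has *width at most $N$* if its class $c$ has marginal law $\rho$ and
$$
\mathbb P(c'\in\mathcal T\mid c)\le N\rho(c')\qquad\text{for all }c'\neq c .
$$

This covers the usual protocols.

- The task formed by $N$ independent draws from $\rho$, with repetitions merged, has width at most $N-1$.
- The full task, with distribution $\rho$ on a finite $\mathcal C$, has width at most $1/\min_c\rho(c)$.
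- The *balanced $N$-way task* consists of $N$ classes drawn without replacement from $C$ equiprobable ones. Its width is at most $(N-1)C/(C-1)\le N$. The cases $N=2$ and $N=C$ are the tasks behind the average binary and top-1 accuracies of Nozawa et al. (2020).

**Linear probes.** A probe gives each $c\in\mathcal T$ a score $w_c\cdot f(x)+\beta_c$. It is correct if the true class has the strictly largest score. Let $R_{\rm sup}(f)$ be the infimum of the error over probes, averaged over the task.

For a distribution $\mathcal Q$ on $\mathcal F$, a risk evaluated at $\mathcal Q$ is its mean over $f\sim\mathcal Q$. We assume the usual measurability throughout.

### 2.2 EXISTING GUARANTEES

Let $\widetilde R_{\rm un}(f)=\frac1m\sum_i r_f(u_i,v_i)$. The following is an application of the bound of Catoni (2007).

**Theorem 2** (Nozawa et al., 2020, Section 3.2). *Fix $\lambda>0$ and a prior $\mathcal P$. With probability at least $1-\delta$ over $m$ triplets, for all $\mathcal Q$,*
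$$
R_{\rm un}(\mathcal Q)\le\frac{1-\exp\big(-\lambda\widetilde R_{\rm un}(\mathcal Q)-\frac1m[\mathrm{KL}(\mathcal Q\|\mathcal P)+\ln\frac1\delta]\big)}{1-e^{-\lambda}} .
$$

For convex losses, Jensen's inequality transfers such bounds to the *mean classifier*, whose weights are the class means of $f$. For the zero-one risk, no such transfer exists. Take two equiprobable classes $c=\pm1$. Let $f(x)=c\varepsilon/2$ with probability $1-\varepsilon$, and $f(x)=-c$ otherwise. Then $\mathbb Ea_f\le3\varepsilon$. However, the mean of class $c$ has sign $-c$, so the mean classifier has error $1-\varepsilon$. A different probe is needed.

## 3 PAC-BAYES ANALYSIS

### 3.1 FROM CONTRASTIVE RISK TO TOP-1 ERROR

Our probe uses one sample, or *prototype*, from each class. The link between the rank of the correct candidate and multi-class accuracy is well known (see Zheng et al., 2018). The weakness of prototypes is that some are *hubs*, which score highly against many inputs (Radovanović et al., 2010). One hub can ruin the classifier, whereas discarding it loses only one class. We therefore define the *pruned risk*
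$$
\Phi_N(f):=\inf_{A,B}\Big\{\mathbb P(u\in A)+\mathbb P(v\in B)+N\,\mathbb E\big[a_f(u,v)\,\mathbf 1[u\notin A,\ v\notin B]\big]\Big\},
$$
where $A$ ranges over sets of pairs and $B$ over sets of negatives.

**Lemma 3.** *For every random task of width at most $N$ and every $f$,*
$$
R_{\rm sup}(f)\le\Phi_N(f)\le N\Big(R_{\rm un}(f)-\frac\tau2\Big).
$$

*Proof.* The second inequality follows from (1) by taking $A=B=\emptyset$.

For the first, fix $A$ and $B$. Given the task, draw independent prototypes $x_c\sim\mathcal D_c$ and a uniformly random priority order on $\mathcal T$. Call $c$ *active* if $(c,x_c)\notin B$. The *pruned classifier* outputs the active class maximising $f(x_c)\cdot f(x)$, with ties broken by priority. It errs if no class is active.

Consider the probe with $w_c=f(x_c)$, with bias $\eta$ times the priority for active classes, and with bias $-1/\eta$ for the others. If the pruned classifier is correct on an example, so is this probe for all small $\eta>0$. By dominated convergence, $R_{\rm sup}(f)$ is at most the mean error of the pruned classifier.

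Let $(c,x)$ be a test example. Then $u=(c,x,x_c)$ has the law of a similar pair, and $(c,x_c)$ has the law of a negative. An error requires one of three events: $u\in A$; $(c,x_c)\in B$; or $u\notin A$ and some active $c'\ne c$ outranks $c$. Given the inputs, $c'$ outranks $c$ with probability $r_f(u,(c',x_{c'}))$. The third event thus has probability at most
$$
\sum_c\rho(c)\sum_{c'\ne c}\mathbb P(c'\in\mathcal T\mid c)\ \mathbb E\big[r_f\,\mathbf 1[u\notin A,\ v\notin B]\ \big|\ c^+=c,\ c^-=c'\big].
$$
By Definition 1, this is at most $N\,\mathbb E[a_f\mathbf 1[u\notin A,v\notin B]]$. ∎

The constant is sharp. Map $C$ equiprobable classes to orthonormal vectors, except that $j$ disjoint pairs of classes each share a vector. On the full task, both ends of the inequality equal $j/C$.

For balanced binary tasks, Lemma 3 gives $R_{\rm sup}\le(R_{\rm un}-\tau/2)/(1-\tau)$. This is the zero-one counterpart of Lemma 4.3 of Arora et al. (2019), and it turns Theorem 2 into a downstream guarantee. For large $N$, however, the resulting complexity term is $N\cdot\mathrm{KL}/m$.

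### 3.2 A DIRECT CERTIFICATE

The contrastive risk concentrates poorly at scale $1/N$ because its mistakes may come from a few hubs that the sample misses. The next lemma shows that a large *pruned* risk always has a witness whose mistakes are spread out. It is a continuous max-flow min-cut statement in the tradition of Kellerer (1961).

Call a function $g(u,v)\in[0,1]$ *$s$-spread* if $\mathbb E_v\,g(u,v)\le s$ for all $u$, and $\mathbb E_u\,g(u,v)\le s$ for all $v$.

**Lemma 4.** *For every $f$, there is a $(1/N)$-spread function $g\le a_f$ with $\mathbb Eg\ge\Phi_N(f)/N$.*

*Proof.* Let $\theta=1/N$. For $0\le g\le a_f$ and functions $\phi(u),\psi(v)\in[0,1]$, put
$$
\mathcal L(g;\phi,\psi)=\mathbb E[g(1-\phi-\psi)]+\theta\,\mathbb E\phi+\theta\,\mathbb E\psi .
$$
The domains of $g$ and of $(\phi,\psi)$ are convex and weakly compact in their $L^2$ spaces. The function $\mathcal L$ is affine and weakly continuous in each of these two arguments. By the minimax theorem (Sion, 1958), some $g_0$ satisfies
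$$
\min_{\phi,\psi}\mathcal L(g_0;\phi,\psi)=\min_{\phi,\psi}\Big\{\mathbb E[a_f(1-\phi-\psi)_+]+\theta\,\mathbb E\phi+\theta\,\mathbb E\psi\Big\}. \tag{2}
$$
Given $\phi$ and $\psi$, draw $z$ uniformly in $[0,1]$, and set $A=\{\phi>z\}$ and $B=\{\psi>1-z\}$. For fixed $(u,v)$, the events $u\in A$, $v\in B$ and $\{u\notin A,v\notin B\}$ have probabilities $\phi$, $\psi$ and $(1-\phi-\psi)_+$. So the right side of (2) is at least $\theta\Phi_N(f)$.

Let $p(u)=\mathbb E_vg_0$ and $q(v)=\mathbb E_ug_0$. The left side of (2) equals $\mathbb Eg_0-\mathbb E(p-\theta)_+-\mathbb E(q-\theta)_+$. The function
$$
g=g_0\min\{1,\theta/p\}\min\{1,\theta/q\}
$$
is $\theta$-spread. Its two correction factors remove at most $\mathbb E(p-\theta)_+$ and $\mathbb E(q-\theta)_+$ from the mean of $g_0$. Hence $\mathbb Eg\ge\theta\Phi_N(f)$. ∎

A spread function is hard for a sample to miss. The following bound is of the type of Janson's (1990) lower-tail inequality, and it also accommodates the cap. For $s>0$ and $b\in[s+\frac1n,\infty]$, define
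$$
\sigma:=\frac sm+\frac sn+\frac1{mn},\qquad\gamma:=\frac{\sqrt{s/n}}{2b}. \tag{3}
$$
We always have $\gamma\le\frac14$, and $\gamma=0$ when $b=\infty$.

**Lemma 5.** *Let $g$ be $s$-spread, and let $\widehat G=\frac1m\sum_i\min\{b,\frac1n\sum_jg(u_i,v_j)\}$. For every $\lambda>0$,*
$$
\mathbb E\exp\Big(-\frac\lambda\sigma\widehat G\Big)\le\exp\Big(-\frac\lambda\sigma\,e^{-\lambda/2}(1-\gamma)\,\mathbb Eg\Big).
$$

*Proof.* We use the self-bounding inequality (Boucheron et al., 2013, Theorem 6.12). Let $Z\ge0$ be a function of independent variables. Suppose that there are functions $Z_j$, not depending on the $j$th variable, with $0\le Z-Z_j\le1$ and $\sum_j(Z-Z_j)\le Z$. Then $\ln\mathbb Ee^{-\omega Z}\le-(1-e^{-\omega})\mathbb EZ$ for all $\omega>0$. We also use the inequality $1-e^{-z}\ge ze^{-z/2}$ for $z\ge0$.

Put $t=\lambda/(m\sigma)$, $D(u)=\frac1n\sum_jg(u,v_j)$ and $\chi(z)=1-e^{-t\min\{z,b\}}$. Integrating over the pairs gives
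$$
\mathbb E\big[e^{-mt\widehat G}\mid v_1,\dots,v_n\big]=\big(1-\mathbb E_u\chi(D(u))\big)^m\le e^{-W},\qquad W:=m\,\mathbb E_u\chi(D(u)).
$$
Let $W_j$ be $W$ with the $j$th term of $D$ deleted. The function $\chi$ is nondecreasing and $t$-Lipschitz, and $\mathbb E_ug(u,v_j)\le s$. Hence $0\le W-W_j\le\omega:=mts/n$.

The function $\chi$ is also concave with $\chi(0)=0$, so $\chi(D)-\chi(D-z)\le(z/D)\chi(D)$ for $0\le z\le D$. Summing over the terms of $D$ gives $\sum_j(W-W_j)\le W$. Applying the self-bounding inequality to $W/\omega$, we obtain
$$
\ln\mathbb Ee^{-mt\widehat G}\le-e^{-\omega/2}\,\mathbb EW. \tag{4}
$$

It remains to bound $\mathbb EW$ from below. We have $\chi(z)\ge tz\,h(z)$, where $h(z)=\min\{1,b/z\}e^{-tz/2}$ is nonincreasing. Fix $u$, and let $D'=\frac1n+\frac1n\sum_{j\ge2}g(u,v_j)$. Then $D'\ge D$, and $D'$ is independent of $v_1$. By symmetry among the negatives,
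$$
\mathbb E[Dh(D)]=\mathbb E[g(u,v_1)h(D)]\ge\mathbb E_vg(u,v)\cdot\mathbb Eh(D').
$$
Since $g$ is $s$-spread, $\mathbb ED'\le s+\frac1n\le b$ and $\operatorname{Var}D'\le s/n$. For finite $b$, it follows that
$$
\mathbb E\min\{1,b/D'\}\ge1-\frac{\mathbb E(D'-b)_+}{b}\ge1-\frac{\mathbb E|D'-\mathbb ED'|}{2b}\ge1-\gamma .
$$
The conclusion is trivial for $b=\infty$. The two factors of $h(D')$ are nonincreasing in $D'$, so their covariance is nonnegative. With Jensen's inequality, this gives $\mathbb Eh(D')\ge(1-\gamma)e^{-t(s+1/n)/2}$. Therefore
$$
\mathbb EW\ge mt\,(1-\gamma)\,e^{-t(s+1/n)/2}\,\mathbb Eg .
$$
Substitute this into (4), and note that $\omega+t(s+\frac1n)=mt\sigma=\lambda$. ∎

We can now state the main result.

**Theorem 6.** *Consider a random task of width at most $N$. Fix a prior $\mathcal P$ over $\mathcal F$, $\lambda>0$, $s\ge\frac1N+\rho_{\max}$ and $b\in[s+\frac1n,\infty]$. Let $\sigma$ and $\gamma$ be as in (3). With probability at least $1-\delta$, for all $\mathcal Q$ over $\mathcal F$,*
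$$
R_{\rm sup}(\mathcal Q)\le\Phi_N(\mathcal Q)\le N\left(\frac{e^{\lambda/2}}{1-\gamma}\Big[\widehat R^{\,b}_{\rm un}(\mathcal Q)+\frac\sigma\lambda\Big(\mathrm{KL}(\mathcal Q\|\mathcal P)+\ln\frac1\delta\Big)\Big]-\frac\tau2\right). \tag{5}
$$
*The bound also holds with $s=1/N$ if the term $-\tau/2$ is dropped. For any data-dependent $\mathcal Q$, both versions hold in expectation without the term $\ln\frac1\delta$.*

*Proof.* Fix $f$, take $g$ from Lemma 4, and let $g'=g+r_f\mathbf 1[c^+=c^-]$. Then $g'\le r_f$, the function $g'$ is $(\frac1N+\rho_{\max})$-spread, and $\mathbb Eg'\ge\Phi_N(f)/N+\tau/2$. Lemma 5 applied to $g'$ yields
$$
\mathbb E\,e^{Y_f}\le1,\qquad Y_f:=\frac\lambda\sigma\Big[e^{-\lambda/2}(1-\gamma)\Big(\frac{\Phi_N(f)}N+\frac\tau2\Big)-\widehat R^{\,b}_{\rm un}(f)\Big]. \tag{6}
$$
By the Donsker–Varadhan inequality, $\mathbb E_{\mathcal Q}Y_f\le\mathrm{KL}(\mathcal Q\|\mathcal P)+\ln\mathbb E_{\mathcal P}e^{Y_f}$ for all $\mathcal Q$. By (6) and Markov's inequality, the last term is at most $\ln\frac1\delta$ with probability at least $1-\delta$. By Jensen's inequality, its expectation is at most $0$. Rearranging and applying Lemma 3 proves the first version. For the second, use $g$ in place of $g'$. ∎

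Write $K=\mathrm{KL}(\mathcal Q\|\mathcal P)+\ln\frac1\delta$. The second version, with $\lambda=1$ and $b=\infty$, reads
$$
R_{\rm sup}(\mathcal Q)\le\sqrt e\left[N\widehat R_{\rm un}(\mathcal Q)+K\Big(\frac1m+\frac1n+\frac N{mn}\Big)\right]. \tag{7}
$$
Evaluating (7) requires no knowledge of $\rho$. In its complexity term, the number of classes is divided by the number of *comparisons* $mn$. For $m=n=10^5$, $N=10^6$ and $K=100$, that term is $0.012$, whereas $NK/m=1000$.

The first version is needed when the task contains a constant fraction of all classes. Negatives from the anchor's own class then contribute a constant to $N\widehat R_{\rm un}$, and (5) subtracts it.

### 3.3 DEPENDENT SAMPLES

The proof uses the sample only through (6). By convexity, (6) is preserved when empirical risks that each satisfy it are averaged. This device, used in PAC-Bayes by Ralaivola et al. (2010), gives two extensions.

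**Negatives taken from other pairs.** Suppose that we have $2m$ iid pairs, and compare each with the positives of the other $2m-1$. Any split into $m$ pairs and $m$ providers of negatives satisfies (6). By concavity of $z\mapsto\min\{b,z\}$, the capped risk averaged over splits is at most the capped risk of the whole sample. So Theorem 6 holds for the latter, with $n=m$.

**Sliding windows.** Suppose that pairs more than $T$ positions apart are jointly independent, that $T+1$ divides $m$, and that the negatives are an independent iid sample. Averaging over the $T+1$ interleaved subsequences gives Theorem 6 with $m/(T+1)$ in place of $m$ in $\sigma$.

## 4 FROM CERTIFICATES TO ALGORITHMS

In this section and the next, we consider balanced $N$-way tasks with $2\le N\le C$, and $m$ triplets. Let $R_1(f)$ be the *one-shot error*: the mean error of the probe $w_c=f(x_c)$, $\beta_c=0$, built from one random prototype per class.

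### 4.1 LEARNING THE REPRESENTATION

The right side of (5) is minimised by the posterior with density proportional to $\exp(-\lambda\widehat R^{\,b}_{\rm un}(f)/\sigma)$ with respect to $\mathcal P$. For a finite class, empirical risk minimisation suffices. Let $|\mathcal F|=M\ge2$, let $\hat f$ minimise $\widehat R^{\,b}_{\rm un}$, and put
$$
\kappa:=\Big(\frac1m+\frac N{m^2}\Big)\ln M,\qquad\varepsilon^*:=N\min_{f\in\mathcal F}\Big(R_{\rm un}(f)-\frac\tau2\Big).
$$

**Corollary 7.** *The following hold with absolute implied constants.*

*(i) If $b=\infty$, then $\mathbb ER_{\rm sup}(\hat f)\le\varepsilon^*+O\big(\kappa+\sqrt{\kappa(\varepsilon^*+N/C)}\big)$.*

*(ii) If $b=3/N$ and $m\ge N$, then $\mathbb ER_{\rm sup}(\hat f)\le4\min_{f\in\mathcal F}R_1(f)+O\big(\sqrt{(\ln M+N)/m}\big)$.*

*Proof.* Apply Theorem 6 in expectation, with the uniform prior and $s=2/N$. Then $N\sigma\ln M\le4\kappa$, so for every $f$ and $\lambda$,
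$$
\mathbb ER_{\rm sup}(\hat f)\le\frac{e^{\lambda/2}}{1-\gamma}\Big[N\,\mathbb E\widehat R^{\,b}_{\rm un}(f)+\frac{4\kappa}\lambda\Big]-\frac N{2C}. \tag{8}
$$

(i) Let $S=\varepsilon^*+N/(2C)$. For the best $f$ and $\lambda\le1$, the right side of (8) is at most $\varepsilon^*+\lambda S+8\kappa/\lambda$. Take $\lambda=\min\{1,\sqrt{\kappa/S}\}$.

(ii) Let $p(u)=\mathbb E_va_f(u,v)$. Separating the same-class negatives and using Jensen's inequality gives
$$
N\,\mathbb E\widehat R^{\,b}_{\rm un}(f)\le\frac N{2C}+\mathbb E\min\{3,Np(u)\}.
$$
Given $u$, let $q_{c'}$ be the probability that a prototype of class $c'\ne c^+$ scores at least as high as $x^+$. The average of the $q_{c'}$ is at least $p(u)$. The one-shot probe succeeds with probability equal to the average of $\prod(1-q_{c'})$ over sets of $N-1$ competitors. By Maclaurin's inequality, this is at most $(1-p(u))^{N-1}\le e^{-Np(u)/2}$. Since $\min\{3,z\}\le4(1-e^{-z/2})$, we get $\mathbb E\min\{3,Np(u)\}\le4R_1(f)$.

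Finally, $\kappa\le2\ln M/m$ and $\gamma\le\frac14\sqrt{N/m}$. The claim is trivial if $\ln M>m$. Otherwise, take $\lambda=\sqrt{\ln M/m}$ in (8). ∎

Part (i) applies even when $m\ll N$. Part (ii) shows the purpose of the cap: a small fraction of badly ranked pairs is no longer multiplied by $N$.

### 4.2 LEARNING THE PROBE

The pruned classifier depends on an unknown set $B$. It can be matched up to a constant factor with $2N$ labels, whatever the dimension.

Draw one prototype per class and a random priority order. Process $N$ further iid examples from the task, classifying each by the best remaining prototype. Whenever the prediction is wrong and the true class still remains, delete the *predicted* class. Return the classifier held just before a uniformly random step.

**Proposition 8.** *This classifier has expected error at most $4\Phi_N(f)$.*

*Proof.* Fix $A$ and $B$, and condition on the task, the prototypes and the priorities. Let $\epsilon$ be the error of the pruned classifier. It errs on all inactive classes, so there are at most $N\epsilon$ of them.

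Each deletion either removes an inactive class, or occurs on an example where an active class outranks the true one. In the second case the pruned classifier errs too. So the total number $\Delta$ of deletions satisfies $\mathbb E\Delta\le2N\epsilon$.

A mistake at a given step means that a deletion occurs, or that the true class was deleted earlier. Averaged over the steps, each event has probability at most $\mathbb E\Delta/N$. The error is therefore at most $4\epsilon$. Now bound $\mathbb E\epsilon$ as in the proof of Lemma 3, and take the infimum over $A$ and $B$. ∎

## 5 LOWER BOUNDS

Call a model *realisable* if $\varepsilon^*=0$. A *learner* is any rule, possibly randomised, that selects an element $\hat f\in\mathcal F$. It may see the hidden classes of all $3m$ inputs.

**Theorem 9.** *There is an absolute constant $c_0>0$ with the following property. For all $2\le N\le C$, $m\ge1$ and $M\ge16$, there is a class $\mathcal F$ of size $M$ such that, for every learner:*

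*(i) in some realisable model, $\mathbb ER_{\rm sup}(\hat f)\ge c_0\min\{1,\kappa\}$;*

*(ii) if $N\ge8$ and $m\le N\ln M/48$, then in some realisable model, with probability at least $3/4$,*
$$
N\big(R_{\rm un}(\hat f)-\tau/2\big)\ge1\qquad\text{and}\qquad R_1(\hat f)\ge0.95 .
$$

*Proof.* Let $X=\{0,\dots,C\}^M$ and $f_h(x)=e_{x_h}$ for $h\le M$. Here $e_1,\dots,e_C$ is the canonical basis of $\mathbb R^C$, and $e_0=(2,\dots,2)$. We build two random realisable models, and it suffices to prove the claims on average over them. In each, a uniformly random index $h^*$ has $a_{f_{h^*}}=0$, and the other indices are *decoys*.

Both constructions have the following structure. Given $h^*$ and the labels, the $M$ coordinates of the data are independent. Each decoy passes an observable test with the same probability $q$, and $h^*$ always passes. A decoy that passes has the same conditional law as coordinate $h^*$. Thus, given the data, $h^*$ is uniform among the indices that pass. The learner finds it with probability at most
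$$
\mathbb E\,\frac1{1+\mathrm{Bin}(M-1,q)}\le\frac1{Mq}. \tag{9}
$$

*Rare hubs.* Let $\varepsilon=\min\{\frac12,\frac{\ln M}{12m}\}$. In class $c$, set $x_{h^*}=c$. Independently for each decoy, set $x_h=0$ with probability $\varepsilon$, and $x_h=c$ otherwise. An index passes if no zero is observed in its coordinate. Then $q=(1-\varepsilon)^{3m}\ge e^{-6m\varepsilon}\ge M^{-1/2}$. By (9), the learner returns a decoy with probability at least $3/4$.

For a decoy, the event $x_h=0$ is independent of the class, so $R_{\rm sup}\ge\varepsilon(1-1/N)\ge\varepsilon/2$. This proves (i) when $N<36m$, since then $\kappa\le37\ln M/m$.

The vector $e_0$ scores at least as high as any other against every input. So a decoy has $\mathbb Ea_f\ge\varepsilon(1-\tau)/2$ and $R_1\ge1-(1-\varepsilon)^{N-1}$. The assumptions of (ii) give $N\varepsilon\ge4$. Hence $N\mathbb Ea_f\ge1$ and $R_1\ge1-e^{-7/2}>0.95$, which proves (ii).

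*Merged classes.* Now let $N\ge36m$, and set
$$
w=\lceil C/N\rceil+1\le\frac{3C}N,\qquad G=\Big\lfloor\min\Big\{\frac N3,\ \frac{N^2\ln M}{648\,m^2}\Big\}\Big\rfloor\ge1 .
$$
For each decoy, draw a uniformly random partition of the classes into $G$ groups of size $w$ and singletons. For $h^*$, use only singletons. For each index $h$, give the parts distinct, uniformly random names in $\{1,\dots,C\}$. Class $c$ is the point mass whose $h$th coordinate names the part containing $c$.

Consider a decoy. The test class lies in a group with probability $Gw/C\ge G/N$. The task then contains another member of that group with probability at least $1-(1-1/N)^{N-1}\ge\frac12$. Among two or more classes with the same representation, a probe errs on at least half. Thus $R_{\rm sup}\ge G/(4N)$.

An index passes if the observed classes have distinct names. Conditionally on passing, these names form a uniformly random injection, as they do for $h^*$. To bound $q$, let $J$ be the number of observed classes that lie in the groups of a given decoy. Since $\mathbb EJ\le9mG/N$, with probability at least $\frac12$ we have $J\le18mG/N\le G/2$. Given such a $J$, these classes lie in different groups with probability at least
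$$
\prod_{i<J}(1-i/G)\ge e^{-J^2/G}\ge e^{-324m^2G/N^2}\ge M^{-1/2}.
$$
So $q\ge\frac12M^{-1/2}$. By (9), the learner returns a decoy with probability at least $\frac12$, and its expected error is at least $G/(8N)$. Since $\kappa\le2N\ln M/m^2$ in this case, (i) follows. ∎

Corollary 7(i) and Theorem 9 have three consequences for realisable models.

**Sample complexity.** For every $C\ge N$ and every sufficiently small constant target error, the optimal number of triplets is
$$
m=\Theta\big(\ln M+\sqrt{N\ln M}\big),
$$
whether or not labels are revealed. The same expression, with $1/\delta$ in place of $M$, governs uniformity testing at confidence $1-\delta$ (Diakonikolas et al., 2018).

**Minimax rate.** When $C\ge Nm$, we have $N/C=O(\kappa)$, and the minimax top-1 error is $\Theta(\min\{1,\kappa\})$.

**Separation.** Suppose that $\ln M+\sqrt{N\ln M}\ll m\ll N\ln M$. The empirical minimiser then has vanishing probe error. Yet no learner can guarantee a population contrastive risk small enough to make the sharp transfer inequality of Lemma 3 non-vacuous. No improvement of Theorem 2 could therefore yield Theorem 6 by that route.

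## 6 CONCLUSION

The empirical zero-one contrastive risk certifies the top-1 accuracy of linear probes. It does so with an optimal number of triplets, which can be far smaller than the number needed to certify the contrastive risk at the relevant scale. Two limitations remain. The certificate can be loose when the best probe is much better than any prototype classifier. When $C$ is comparable to $N$, our upper and lower bounds on the error are $\sqrt\kappa$ and $\kappa$, so they match only at constant accuracy.

## A EXTENDED CERTIFICATES

### A.1 TOP-$k$ ERROR

Lemma 3 and Theorem 6 hold for the top-$k$ error, with $N/k$ in place of $N$ in the bounds. In the proof of Lemma 3, the third event now requires $k$ active classes to outrank the true one. The displayed sum bounds the expected number of such classes on $\{u\notin A\}$, so Markov's inequality divides it by $k$.

### A.2 BLOCKS

Suppose that $x^+$ and $x^-$ are blocks of equally many iid samples from their classes, each represented by its mean feature vector. This is the setting of the experiments of Nozawa et al. (2020). Identity (1) still holds. Using blocks as prototypes leaves the proofs of Lemma 3 and Theorem 6 unchanged.

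### A.3 THE INFONCE LOSS

For any temperature $\vartheta>0$, let
$$
\widehat L(f)=\frac1m\sum_{i=1}^m\log_2\Big(1+\sum_{j=1}^ne^{-f(x_i)\cdot[f(x_i^+)-f(x_j^-)]/\vartheta}\Big).
$$
Let $N\ge n$, and use the second version of Theorem 6 with $b=2/n$ and $\lambda=1$. Each exponential is at least $r_f(u_i,v_j)$, and $\min\{2,z\}\le2\log_2(1+z)/\log_23$. Hence $\widehat R^{\,b}_{\rm un}\le1.27\,\widehat L/n$. Since $\gamma\le\frac14$, with probability at least $1-\delta$, for all $\mathcal Q$,
$$
R_{\rm sup}(\mathcal Q)\le3\left[\frac Nn\widehat L(\mathcal Q)+\Big(\frac1m+\frac1n+\frac N{mn}\Big)\Big(\mathrm{KL}(\mathcal Q\|\mathcal P)+\ln\frac1\delta\Big)\right].
$$
This holds for all temperatures simultaneously, with no bound on $\|f\|$.
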